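\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\HD}{\operatorname{HD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}

\title{Verified Message Preservation: Quantum Two-Party Privacy Against Malicious Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In any quantum two-party protocol, a party can run its honest strategy on a superposition of inputs. This attack cannot be detected or prevented. We prove that, for independent inputs with known distributions, it is the only obstruction to privacy, up to a constant factor. Every protocol that leaks $c$ bits to this attack can be compiled into one that leaks $O(c+1)$ bits to every malicious, computationally unbounded party, up to an arbitrarily small constant error. No setup is needed. For many independent instances, the two optimal leakage rates are exactly equal.

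As a consequence, malicious parties can be held to $O(\log n)$ bits of leakage when Hamming distance is estimated within any fixed multiple of $\sqrt n$, whereas classical protocols leak $\Omega(n)$ bits for small multiples. Every Boolean function of rank $r$ can be computed with $O(\log r)$ bits of leakage; the classical form of this statement would imply the log-rank conjecture. Equality of uniformly distributed passwords can be tested with vanishing leakage. The construction hides the real inputs among coherent traps and tests them against subspaces that certify the other party's ignorance.
\end{abstract}

\section{Introduction}

A trusted curator can release the Hamming distance of two $n$-bit strings with constant error and differential privacy (DP). Two distrustful classical parties cannot: McGregor et al.~\cite{MMPRTV} showed that information-theoretic privacy forces error $\widetilde\Omega(\sqrt n)$. Their proof relies on each party's ability to keep the transcript.

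Alabi and Khabiboulline~\cite{AK} recovered constant error with quantum messages, assuming that each party preserves the prescribed messages exactly, in the sense of Klauck~\cite{Klauck}. A party that measures its message breaks their protocol. They proposed replacing the assumption by a test of the returned state, and left this as future work. The test they describe projects onto a state that depends on the other party's secret input, so the tester cannot generally perform it.

There is also a limit on what any test can achieve. Bob can prepare a superposition of his possible inputs and then follow the protocol coherently. To Alice he looks exactly like an honest party with a random input. This \emph{superposition attack} underlies many impossibility results and leakage lower bounds~\cite{Lo,CDNT,JRS,SSS}. The question is therefore:
\begin{quote}
\emph{Can a protocol confine an arbitrary malicious party to what the superposition attack reveals?}
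\end{quote}
In this work we show that it can, for every task, up to a constant factor, when the inputs are independent and their distributions are known.

\subsection{Contributions}

We allow arbitrary exact local operations and assume no prior entanglement, storage bound, or computational hardness.
\begin{enumerate}
\item We show that low leakage is equivalent to passing a local projective test (Section~\ref{sec:flat}).
\item We give one protocol that enforces such tests on both parties at once, and deduce a general compiler (Theorems~\ref{thm:enforce} and~\ref{thm:main}).
\item We characterize the amortized leakage against malicious parties exactly (Theorem~\ref{thm:amort}).
\item We derive quantum advantages that hold against malicious parties (Section~\ref{sec:adv}).
\end{enumerate}

\subsection{Main Results and Implications}

\begin{table*}[t]
\caption{Results against unbounded malicious parties. In the leakage bounds, the error parameter is a small constant.}
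\label{tab:results}
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Task & Inputs & Quantum & Classical\\
\midrule
Any task (Theorem~\ref{thm:main}) & product prior & $O(1+\text{superposition leakage})$ bits & \\
Any $\eps$-DP mechanism (Theorem~\ref{thm:dp}) & uniform & $O(1+\eps^2n\log n)$ bits & \\
Hamming distance within $\gamma\sqrt n$ (Corollary~\ref{cor:hd}) & uniform & $O(\log n)$ bits & $\Omega(n)$ bits for small $\gamma$\\
Boolean function of rank $r$ (Corollary~\ref{cor:rank}) & product prior & $O(\log r)$ bits & same bound implies log-rank conjecture\\
Equality (Corollary~\ref{cor:eq}) & uniform & $0$ bits & $0$ bits is impossible\\
A sensitivity-one function (Theorem~\ref{thm:worst}) & worst case & error $O(1)$ under pure DP & error $\Omega(n)$ under pure DP\\
\bottomrule
\end{tabular}
\end{table*}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Fix $\delta>0$ and a product distribution on the inputs. Suppose a protocol reveals at most $c$ bits of Holevo information to each superposition attack. Then there is a protocol with $O(\delta^{-3})$ rounds that aborts with probability at most $\delta$, otherwise has the same output distribution, and leaks $O_\delta(c+1)$ bits, up to error $\delta$, to every malicious party.
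\end{theorem}

Here a leakage of $c$ bits up to error $\delta$ means that a guess about the input which succeeded with probability $p$ before the protocol succeeds with probability at most $2^cp+\delta$ afterwards.

\begin{theorem}[Informal version of Theorem~\ref{thm:amort}]
For many independent instances of a task, the optimal Holevo leakage per instance against malicious parties equals the optimal leakage of one instance against the superposition attack.
\end{theorem}

These theorems reduce protocol design to a static problem: it suffices to write down a good \emph{final state}. Table~\ref{tab:results} lists consequences. The resulting privacy does not come from short communication. Estimating Hamming distance within a small multiple of $\sqrt n$ takes $\widetilde\Theta(\sqrt n)$ qubits~\cite{BCRVW}, exponentially more than our protocol leaks.

The compiler's guarantee is an average over the prior, and is not worst-case DP. The last row of the table is a separate and simpler result in the worst-case model of~\cite{AK}.

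\subsection{Main Techniques}

\paragraph{Hiding a plaintext among traps}
Alice sends her input to Bob in the clear, at a secret time, and asks for it back. At all other times she sends half of an entangled state with the same average marginal. Whatever Bob retains from these messages shows up in the halves that Alice keeps. A failed test stops the protocol, so Bob's total probability of failing is at most one. Only a small share of it can fall on the real message.

\paragraph{Flat subspaces}
Alice cannot test for one prescribed state. Instead she tests for a subspace in which no vector is concentrated on few inputs. Any state in such a subspace leaves the outside world nearly ignorant of the input. Conversely, whenever the superposition attack learns little, the honest state lies near such a subspace.

\paragraph{An unequal grid}
Alice's traps give her extra interactions with Bob's input, so Bob needs traps too. Every register of Alice interacts with every register of Bob. Bob's real register is never tested, so Alice could accumulate a slow coherent rotation on it. We control this by giving Alice $K$ registers, each tested once, and Bob $K^2$ registers, each tested $K$ times.

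\subsection{Comparison to Previous Lower Bounds}

The impossibility results of Lo~\cite{Lo} and of Buhrman, Christandl, and Schaffner~\cite{BCS} concern ideal or simulation-based security. We ask for bounded leakage under one prior, so there is no conflict. The quantitative lower bounds of~\cite{JRS,SSS} use only undetectable attacks. Our results show that, for product priors, detectable attacks cannot give essentially stronger bounds. Classical lower bounds condition on a transcript. In our protocol, a party that records a transcript is usually stopped before it sees the real input.

\subsection{Organization of the Paper}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:models} gives the definitions. Section~\ref{sec:flat} constructs the tests. Section~\ref{sec:protocol} proves the main theorems, and Section~\ref{sec:adv} applies them. Section~\ref{sec:disc} discusses limitations.

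\section{Related Work}\label{sec:related}

\subsection{Leakage in quantum protocols}

The closest work is that of Jain, Radhakrishnan, and Sen~\cite{JRS}. They define privacy loss under product distributions against \emph{undetectable} strategies and prove trade-offs for it. Lemma~\ref{lem:tests} begins with a version of their correctors. Salvail, Schaffner, and Sot\'akov\'a~\cite{SSS} study leakage to honest-but-curious parties through final states that they call embeddings; we adapt that notion. Other measures for parties who follow the protocol appear in~\cite{Klauck,KLLR,LT}. Against malicious parties, a short protocol always has small leakage. We know of no earlier general upper bound in terms of honest-but-curious leakage.

\subsection{Traps and hidden rounds}

Giovannetti, Lloyd, and Maccone~\cite{GLM} accompany a real query by a superposed one, so that a cheating server risks detection. Traps are standard in verified delegation~\cite{FK} and are suggested in~\cite{AK}. A secret decisive round, with inverse-polynomial error, is used by Gordon and Katz~\cite{GK}. Our use of DP to limit disturbance is related to the work of Aaronson and Rothblum~\cite{AR}. The new ingredients here are the flat tests and their simultaneous enforcement on both parties.

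\section{Models and Preliminaries}\label{sec:models}

All systems are finite dimensional and logarithms are binary. Alice holds $x\in\mathcal X$ and Bob holds $y\in\mathcal Y$. The priors $\mu$ and $\nu$ have full support, and $\ket\mu=\sum_x\sqrt{\mu(x)}\ket x$.

\begin{definition}[Privacy of a family of views]
States $\{\rho_x\}$ are \emph{$(c,\delta)$-private} under $\mu$ if there are a state $\sigma$ and operators $\tau_x\succeq0$ such that
\[
\rho_x\preceq2^c\sigma+\tau_x\ \text{ for all }x,\qquad \E_{x\sim\mu}\Tr\tau_x\le\delta .
\]
\end{definition}

Equivalently, the hockey-stick divergence $\Tr(\rho_x-2^c\sigma)_+$ has mean at most $\delta$. This is a quantum form of approximate max-information~\cite{DFH}. It is preserved by channels and mixtures, and it implies the guessing bound stated in the introduction. The next lemma is a standard form of the substate theorem (see~\cite{JRS}).

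\begin{lemma}\label{lem:holevo}
If $\{\rho_x\}$ has Holevo information $\chi$ under $\mu$, then it is $((\chi+1)/\zeta,\zeta)$-private for every $\zeta>0$.
\end{lemma}
\begin{proof}
Let $c=(\chi+1)/\zeta$ and $\sigma=\E\rho_x$. If the claim fails, some test accepts the joint state of input and view with probability $p$, and the product of its marginals with probability $q$, where $p-2^cq>\zeta$. Then $p>\zeta$ and $q<2^{-c}$. Data processing gives $\chi\ge p\log(1/q)-1>\zeta c-1=\chi$, a contradiction.
\end{proof}

\begin{definition}[Retention-robust privacy]
A protocol is \emph{$(c_A,c_B,\delta)$-RR-private} if, for every interactive quantum strategy of Bob whose initial state is independent of $x$, his terminal views are $(c_A,\delta)$-private under $\mu$, and symmetrically Alice's terminal views are $(c_B,\delta)$-private under $\nu$.
\end{definition}

The strategies are those of the retention-robust (RR) model of~\cite{AK}: they may measure, alter messages, retain anything, and abort. As in that model, correctness is required only when both parties are honest.

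\begin{definition}[Embedding]
An \emph{embedding} is a family of unit vectors $\ket{\phi_{xy}}\in A\otimes B$, with output measurements on $A$ and $B$ that may depend on the owner's input. Put
\[
\ket{\Phi_x}=\sum_y\sqrt{\nu(y)}\ket y_Y\ket{\phi_{xy}}_{AB}.
\]
Bob's \emph{superposition views} are the states $\Tr_A\proj{\Phi_x}$. Alice's are defined symmetrically. The embedding is \emph{$(c_A,c_B,\zeta)$-private} if these two families are $(c_A,\zeta)$-private and $(c_B,\zeta)$-private, respectively. Their Holevo informations are denoted $I_A$ and $I_B$.
\end{definition}

Purifying a protocol, with the inputs used only as controls, gives an embedding with the same outputs. Its superposition views are the views of the superposition attack. Hence an RR-private protocol yields an embedding that is private with the same parameters. Our main theorem is a converse.

\section{Flat Tests}\label{sec:flat}

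\begin{definition}[Flatness and tests]
A projector $P$ on $X\otimes A'$ is \emph{$\Lambda$-flat} if
\[
\bra xP\ket x\preceq\Lambda\mu(x)I_{A'}\quad\text{for every }x.
\]
For an embedding, let $\ket{\Psi_k}=\sum_x\sqrt{\mu(x)}\ket x\ket{\Phi_x}^{\otimes k}$. \emph{Tests for Alice with error $\eta$} are projectors $P_k$ on $X\otimes A^{\otimes k}$, for $k\ge0$, such that $P_0=\proj\mu$ and
\[
\|(I-P_k)\Psi_k\|^2\le k\eta .
\]
Tests $Q_k$ for Bob are defined symmetrically.
\end{definition}

Note that $P_0$ is $1$-flat.

\begin{lemma}[Flatness implies privacy]\label{lem:flat}
Let $\Xi=\sum_x\sqrt{\mu(x)}\ket x\ket{\xi_x}$, where the $\xi_x\in A'\otimes R$ are unit vectors, and let $\rho_x=\Tr_{A'}\proj{\xi_x}$. Suppose $P$ is $\Lambda$-flat and $\|(I-P)\Xi\|^2\le e<1$. Then:
\begin{enumerate}
\item $\{\rho_x\}$ is $(1+\log\Lambda,2e)$-private.
\item $\sum_x\mu(x)\proj x\otimes\rho_x$ is within trace distance $\sqrt e$ of a classical--quantum state $\omega\preceq\Lambda\,\mu\otimes\omega_R$.
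\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=P\Xi$ and $v=\Xi-u$, with components $u_x=\bra xu$ and $v_x=\bra xv$. We have $\|P\proj xP\|=\|\bra xP\ket x\|\le\Lambda\mu(x)$. So for every $M\succeq0$ on $R$,
\[
\bra{u_x}M\ket{u_x}=\bra u(P\proj xP)\otimes M\ket u\le\Lambda\mu(x)\bra uM\ket u .
\]
That is,
\begin{equation}\label{eq:dom}
\Tr_{A'}\proj{u_x}\preceq\Lambda\mu(x)\Tr_{XA'}\proj u .
\end{equation}
The first claim follows from $\mu(x)\proj{\xi_x}\preceq2\proj{u_x}+2\proj{v_x}$ and $\sum_x\|v_x\|^2\le e$. For the second, $\Xi$ and $u/\|u\|$ have trace distance at most $\sqrt e$. Measure $X$, discard $A'$, and apply \eqref{eq:dom}.
\end{proof}

\begin{lemma}[Privacy implies flat tests]\label{lem:tests}
If Bob's superposition views are $(c,\zeta)$-private with $\zeta>0$, then Alice has tests with error $9\zeta$ in which $P_k$ is $2^{k(c+2)}/\zeta$-flat for every $k\ge1$.
\end{lemma}
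\begin{proof}
Let $R=YB$. Write $\Tr_A\proj{\Phi_x}\preceq2^c\sigma+\tau_x$ and $\zeta_x=\Tr\tau_x$. Let $\Omega\in A_0\otimes R$ purify $\sigma$, and let $\Omega_x\in A_1\otimes R$ purify $\tau_x$. Then $2^{c/2}\Omega\oplus\Omega_x$ purifies $2^c\sigma+\tau_x$. Recall that $FF^\dagger\preceq GG^\dagger$ implies $F=GC$ for some contraction $C$. Viewing bipartite vectors as matrices, we obtain a contraction $M_x:A_0\to A$ such that
\[
u_x:=2^{c/2}(M_x\otimes I)\Omega\quad\text{satisfies}\quad\|\Phi_x-u_x\|^2\le\zeta_x .
\]

If $\zeta_x\le1/4$, let $w_x=\lambda_xu_x$ be the orthogonal projection of $\Phi_x$ onto the line through $u_x$. Then $|\lambda_x|\le1/\|u_x\|\le2$. Otherwise put $\lambda_x=0$ and $w_x=0$. In both cases $\langle\Phi_x|w_x\rangle=\|w_x\|^2\ge1-4\zeta_x$, and hence
\[
\|\Phi_x^{\otimes k}-w_x^{\otimes k}\|^2=1-\|w_x\|^{2k}\le4k\zeta_x .
\]
Define $W:A_0^{\otimes k}\to X\otimes A^{\otimes k}$ by
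\[
W=\sum_x\sqrt{\mu(x)}\ket x\otimes(\lambda_x2^{c/2}M_x)^{\otimes k}.
\]
Then $\|\Psi_k-(W\otimes I)\Omega^{\otimes k}\|\le2\sqrt{k\zeta}$.

Let $P_k$ be the spectral projector of $WW^\dagger$ onto $[\zeta,\infty)$. Since $\|(I-P_k)W\|\le\sqrt\zeta$, we get $\|(I-P_k)\Psi_k\|\le3\sqrt{k\zeta}$. Since $P_k\preceq WW^\dagger/\zeta$, we get $\bra xP_k\ket x\preceq\mu(x)2^{k(c+2)}I/\zeta$.
\end{proof}

\section{The Verified Round-Trip Protocol}\label{sec:protocol}

Algorithm~\ref{alg:grid} takes an embedding, tests for both parties, and an integer $K\ge2$. We call the registers $X_i$ and $Y_j$ \emph{slots}, and the round trip indexed by $(i,j)$ a \emph{call}. The registers $A_{ij}$ and $B_{ij}$ are the \emph{shares} of slots $X_i$ and $Y_j$.

\begin{algorithm}[t]
\caption{Verified Round Trips}\label{alg:grid}
\begin{algorithmic}[1]
\State Set $L=K^2$.
\State Alice picks a secret uniform $s\in[K]$. She sets $X_s=\ket x$ and $X_i=\ket\mu$ for $i\ne s$.
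\State Bob picks a secret uniform $t\in[L]$. He sets $Y_t=\ket y$ and $Y_j=\ket\nu$ for $j\ne t$.
\For{$i=1,\dots,K$}
\For{$j=1,\dots,L$}
\State Alice adds $X_i$ into a blank register $C$ in the computational basis, and sends $C$.
\State Bob applies $\ket a_C\ket b_{Y_j}\mapsto\ket a\ket b\ket{\phi_{ab}}_{A_{ij}B_{ij}}$.
\State If $j\ne t$, Bob measures $\{Q_i,I-Q_i\}$ on $Y_jB_{1j}\cdots B_{ij}$ and aborts on failure.
\State Bob sends $C$ and $A_{ij}$. Alice subtracts $X_i$ from $C$ and sets $C$ aside.
\EndFor
\State If $i\ne s$, Alice measures $\{P_L,I-P_L\}$ on $X_iA_{i1}\cdots A_{iL}$ and aborts on failure.
\EndFor
\State The parties announce $s$ and $t$, and obtain their outputs from $A_{st}$ and $B_{st}$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and privacy}

We may assume that a cheater never aborts. It could instead set its state aside and continue with blank messages, which only enlarges its view.

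Fix such a strategy for Bob and purify the execution. Alice records $s$ and her test outcomes coherently, and does nothing after aborting. Bob receives a copy of $s$ at the end in any case. Write $X$ for Alice's real slot. It is used only as a control. Starting it in $\ket\mu$ therefore gives the final state
\[
\Xi=\sum_x\sqrt{\mu(x)}\ket x_X\ket{\xi_x},
\]
where $\xi_x$ is the final state on the classical input $x$.

Alice's record determines the number $k$ of calls made on her real slot. Let $\widehat P$ be the projector that reads this record and applies $P_k$ to $X$ and its $k$ shares. If all the $P_k$ involved are $\Lambda$-flat, so is $\widehat P$. For a cheating Alice, define $\Xi$ and $\widehat Q$ symmetrically.

\begin{theorem}[Enforcement]\label{thm:enforce}
Suppose both parties' tests have error $\eta$.
\begin{enumerate}
\item In an honest execution on $(x,y)$, conditioned on no abort, $A_{st}B_{st}$ is exactly in the state $\phi_{xy}$.
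\item For every joint input distribution with marginals $\mu$ and $\nu$, an honest execution aborts with probability at most $8K^4\eta$.
\item Against every Bob, $\|(I-\widehat P)\Xi\|^2\le1/K$. Against every Alice, $\|(I-\widehat Q)\Xi\|^2\le1/K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Call $(s,t)$ has classical controls. It creates $\phi_{xy}$ in tensor product with everything else, and no test touches it.

(2) We use Gao's union bound~\cite{Gao}. It states that the probability that some test in a sequence of projective tests fails is at most four times the sum of their individual failure probabilities on the undisturbed state. Interleaved unitaries are absorbed by conjugation.

So consider the execution with all tests omitted. Each call is an isometry controlled by $X_i$ and $Y_j$ in the computational basis, and so the calls commute. For Alice's test on slot $i\ne s$, the calls on her other slots can be postponed and ignored. The failure probability thus depends on $y$ but not on $x$. Averaged over $y\sim\nu$, the tested state is the marginal of $\Psi_L$, and it fails with probability at most $L\eta$.

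Bob's tests commute with Alice's subtraction. By the same reasoning, each has a failure probability that does not depend on $y$ and has mean at most $K\eta$ over $x\sim\mu$. The total is at most $4(K\cdot L\eta+KL\cdot K\eta)\le8K^4\eta$.

(3) Let the honest party have $N$ slots, with $T$ tests scheduled on each trap. Thus $(N,T)=(K,1)$ for Alice and $(N,T)=(K^2,K)$ for Bob. We use Alice's notation for both. The final announcements do not affect the quantity to be bounded, so we stop just before them.

Consider a \emph{reference run} against the same cheater, in which all $N$ slots are traps and all are tested. Let $e_{s,h}$ be the probability that it is aborted by the $h$-th test of slot $s$. These events are disjoint, so
\begin{equation}\label{eq:budget}
\sum_{s,h}e_{s,h}\le1 .
\end{equation}

Now let slot $s$ be real and start in the coherent prior state. This run is the reference run with the tests of slot $s$ skipped. Its final state is
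\[
\Xi_s=U_TU_{T-1}\cdots U_0\ket0,
\]
where the isometries $U_h$ describe everything between consecutive skipped tests. Let $\Pi_h$ be the projector that applies the $h$-th test of slot $s$ if the run is still live, and is the identity otherwise. Put
\begin{align*}
\Gamma_s&=U_T\Pi_TU_{T-1}\cdots\Pi_1U_0\ket0,\\
F_{s,h}&=(I-\Pi_h)U_{h-1}\Pi_{h-1}\cdots\Pi_1U_0\ket0 .
\end{align*}
The vector $F_{s,h}$ is the branch of the reference run that is aborted by this test, so $\|F_{s,h}\|^2=e_{s,h}$. Telescoping gives $\Xi_s-\Gamma_s=\sum_hU_T\cdots U_hF_{s,h}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hybrid}
\|\Xi_s-\Gamma_s\|^2\le T\sum_he_{s,h}.
\end{equation}

Next, $\Gamma_s$ lies in the range of $\widehat P$. To see this, decompose it according to the recorded stopping time. In the reference run, whenever the honest party can stop, every slot already used has been tested since its last call. Hence in each component, the last operation on slot $s$ and its $k$ shares was $P_k$. If $k=0$, the slot is still in the range of $P_0$.

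Finally, $\Xi=N^{-1/2}\sum_s\ket s\ket s\Xi_s$. Equations \eqref{eq:budget} and \eqref{eq:hybrid} give
\[
\|(I-\widehat P)\Xi\|^2\le\frac1N\sum_s\|\Xi_s-\Gamma_s\|^2\le\frac TN=\frac1K .\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\delta<1$, $K=\lceil2/\delta\rceil$, and $\zeta=1/(36K^5)$. For every $(c_A,c_B,\zeta)$-private embedding there is a $(c_A',c_B',\delta)$-RR-private protocol with $O(K^3)$ messages, where
\begin{align*}
c_A'&=K^2(c_A+2)+\log(2/\zeta),\\
c_B'&=K(c_B+2)+\log(2/\zeta).
\end{align*}
It aborts with probability at most $\delta$ under every input distribution with marginals $\mu$ and $\nu$. Otherwise its outputs are distributed exactly as those of the embedding. In particular, every embedding gives such a protocol with $c_A'=O(\delta^{-7}(I_A+1))$ and $c_B'=O(\delta^{-6}(I_B+1))$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:grid} with the tests of Lemma~\ref{lem:tests} on both sides. The abort probability is at most $72K^4\zeta=2/K\le\delta$. The projector $\widehat P$ is $2^{K^2(c_A+2)}/\zeta$-flat, and $\widehat Q$ is $2^{K(c_B+2)}/\zeta$-flat. Apply Lemma~\ref{lem:flat} with $e=1/K$. The last sentence follows from Lemma~\ref{lem:holevo}.
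\end{proof}

For a relation, let $\mathsf L^{\rm RR}_\delta$ be the infimum of $c\ge0$ over $(c,c,\delta)$-RR-private protocols that solve it with probability at least $1-\delta$ under $\mu\times\nu$. Define $\mathsf L^{\rm sup}_\delta$ in the same way for embeddings. We have shown
\[
\mathsf L^{\rm sup}_{2\delta}\le\mathsf L^{\rm RR}_{2\delta}\le O(\delta^{-2})\bigl(\mathsf L^{\rm sup}_{\zeta}+1\bigr),\qquad\zeta=\Theta(\delta^5).
\]

\subsection{Exact leakage for many instances}

A \emph{task} prescribes a joint output distribution for each $(x,y)$. Call $(R_A,R_B)$ \emph{achievable} if, for every $\eta>0$ and all large $m$, there is a protocol for $m$ instances with the following properties under $\mu^m\times\nu^m$. It aborts publicly with probability at most $\eta$. Otherwise it performs the task exactly and independently on all instances. Every malicious Bob has Holevo information at most $m(R_A+\eta)$ about Alice's inputs, and every malicious Alice has at most $m(R_B+\eta)$ about Bob's.

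\begin{theorem}\label{thm:amort}
The achievable region is the closure of the set of pairs $(R_A,R_B)$ such that $R_A\ge I_A$ and $R_B\ge I_B$ for some embedding of a single instance.
\end{theorem}
\begin{proof}
\emph{Converse.} Given a protocol, build an embedding as follows. Choose $i\in[m]$ in uniform superposition, with a copy on each side. Put $(x,y)$ in coordinate $i$ and $\ket\mu\ket\nu$ in the others, and run the purified protocol. If it aborts, exchange $x$ and $y$ and sample the outputs openly. This embedding performs the task exactly.

Let $V$ be Bob's view in the superposition attack on the $m$ instances. The inputs are independent, so $\sum_iI(X_i;V)\le I(X^m;V)$. The fallback adds at most $\eta\log|\mathcal X|$. Hence $I_A\le R_A+\eta+\eta\log|\mathcal X|$, and symmetrically for $I_B$.

\emph{Achievability.} Fix an embedding and a small $\gamma>0$. Put $M=\lceil\gamma^{-3}\rceil$ and $\zeta=\gamma/M$. Form $M$ blocks of $\ell=\lfloor m/M\rfloor$ instances. The strong converse of quantum Stein's lemma~\cite{ON} states that
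\[
\Tr\bigl(\rho^{\otimes\ell}-2^{\ell(D(\rho\|\sigma)+\gamma)}\sigma^{\otimes\ell}\bigr)_+\to0 .
\]
So for large $\ell$, Bob's superposition views for a block are $(\ell(I_A+\gamma),\zeta)$-private. Lemma~\ref{lem:tests} gives a $\Lambda$-flat test $P_1$ with error $9\zeta$ and $\log\Lambda\le\ell(I_A+2\gamma)$. Obtain $Q_1$ symmetrically.

Process the blocks in order, with one call each. In each block, each party independently replaces its input by a trap with probability $\gamma$. It then tests the trap and aborts on failure. At the end, both parties list their trapped blocks, and abort if either list has more than $2\gamma M$ entries. The listed blocks and the leftover instances are computed openly. By Chebyshev's inequality, the honest abort probability is at most $18\zeta M+2/(\gamma M)=O(\gamma)$.

Fix a malicious Bob. Let $V$ be his view before the lists are announced, and let $X_b$ now denote Alice's input to block $b$. Then $I(X_1\cdots X_M;V)=\sum_bI(X_b;VX_{<b})$. Let $p_b$ be the probability of reaching block $b$, and let $e_b$ be the conditional probability that a trap of Alice would fail there. Aborts are disjoint, so $\gamma\sum_bp_be_b\le1$.

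The input $X_b$ is used only if block $b$ is reached and is not trapped. This event is independent of $X_b$. Condition on it, and include $X_{<b}$ in Bob's system $R$. By Lemma~\ref{lem:flat}(2), the state of $X_bR$ after the call is $\sqrt{e_b}$-close to a state $\omega$ with
\[
I(X_b;R)_\omega\le D(\omega\|\mu^\ell\otimes\omega_R)\le\log\Lambda .
\]
(This is trivial if $e_b=1$.) At trace distance $d$, the conditional entropy of a system of dimension $J$ changes by at most $2d\log J+2$~\cite{Winter}. We apply this twice. The rest of the execution is a channel independent of $X_b$, so
\[
I(X_b;VX_{<b})\le\log\Lambda+4+4p_b\sqrt{e_b}\,\ell\log|\mathcal X| .
\]
By Cauchy--Schwarz, $\sum_bp_b\sqrt{e_b}\le\sqrt{M/\gamma}\le\gamma M$. Alice's list and opened inputs are classical, and add at most $M+(4\gamma M\ell+M)\log|\mathcal X|$ bits. For large $m$, the rate is at most $I_A+O(\gamma(1+\log|\mathcal X|))$. The argument for a malicious Alice is symmetric.
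\end{proof}

\section{Quantum Advantage}\label{sec:adv}

\subsection{Differentially private mechanisms}

Define the \emph{average sensitivity} of views indexed by $x\in\{0,1\}^n$ as $\E_{x,i}\frac12\|\rho_x-\rho_{x\oplus e_i}\|_1$, for uniform $x$ and $i$. Bounding it is an average-case form of $(0,\delta)$-DP.

\begin{theorem}\label{thm:dp}
Let $\mathcal M(x,y)$ be an $\eps$-DP mechanism with finite range on pairs of $n$-bit strings. Let $K\ge2$ and $\theta=K^5\eps^2$. Under uniform priors, there is a protocol that aborts with probability at most $1/K$ and otherwise gives both parties the same sample of $\mathcal M(x,y)$. It is $(c,c,2/K)$-RR-private with
\[
c=1+\log\sum_{j\le\theta n}\binom nj\le1+\theta n\log(n+1).
\]
Every malicious party's views have average sensitivity at most $2\sqrt{\theta+1/K}$.
\end{theorem}
\begin{proof}
Take $\ket{\phi_{xy}}=\sum_z\sqrt{\Pr[\mathcal M(x,y)=z]}\ket z\ket z$. Probabilities within a factor $e^\eps$ of each other satisfy $|\sqrt p-\sqrt{p'}|\le(\eps/4)(\sqrt p+\sqrt{p'})$. So $\|\Phi_x-\Phi_{x'}\|^2\le\eps^2/4$ for adjacent $x,x'$. The inner product of these vectors lies in $[0,1]$, and hence $\|\Phi_x^{\otimes k}-\Phi_{x'}^{\otimes k}\|^2\le k\eps^2/4$.

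Let $H=\sum_{i=1}^n\proj-_i$ be the Hamming weight of $X$ in the Hadamard basis. Every vector $\Theta=2^{-n/2}\sum_x\ket x\ket{\vartheta_x}$ satisfies
\begin{equation}\label{eq:weight}
\bra\Theta H\ket\Theta=\frac n4\,\E_{x,i}\|\vartheta_x-\vartheta_{x\oplus e_i}\|^2 .
\end{equation}
For $k\ge1$, let $P_k$ project onto $H\le\theta n$, and define $Q_k$ likewise. These projectors are $\sum_{j\le\theta n}\binom nj$-flat. By \eqref{eq:weight} and Markov's inequality, the tests have error $1/(16K^5)$. Theorem~\ref{thm:enforce} and Lemma~\ref{lem:flat} give the abort and leakage bounds. Theorem~\ref{thm:enforce}(3) also gives $\bra\Xi H\ket\Xi\le\theta n+n/K$. The last claim follows from \eqref{eq:weight} and Cauchy--Schwarz.
\end{proof}

For the classical comparisons, the common output is a function of the transcript. With independent inputs, the posterior given a transcript $\pi$ is a product $p_\pi\times q_\pi$. A classical party can draw its input from the prior and record $\pi$. So RR privacy implies privacy of the transcript distributions $\Pr[\cdot|x]$ and $\Pr[\cdot|y]$.

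\begin{lemma}\label{lem:classical}
Suppose both families of transcript distributions are $(c,\delta)$-private under uniform priors. With probability at least $1-6\delta$, the transcript is \emph{good}: each of $p_\pi$ and $q_\pi$ is pointwise at least half of a distribution whose density, relative to uniform, is at most $2^{c+1}/\delta$.
\end{lemma}
\begin{proof}
Write $\Pr[\pi|x]\le2^c\sigma(\pi)+\tau_x(\pi)$. By Markov's inequality, except with probability $3\delta$, we have $\sigma(\pi)\le\Pr[\pi]/\delta$ and $\E_x\tau_x(\pi)\le\Pr[\pi]/2$. Then $\min\{p_\pi,2^c/(\delta|\mathcal X|)\}$ has mass at least $1/2$. Normalize it, and argue in the same way for $y$.
\end{proof}

\begin{corollary}[Hamming distance]\label{cor:hd}
Use uniform priors, and fix $\gamma,\delta,a\in(0,1)$.
\begin{enumerate}
\item There is a $(c,c,\delta)$-RR-private quantum protocol with $c=O(\log n)$ and $O(n)$ communication that, on every input, estimates $\HD(x,y)$ within $\gamma\sqrt n$ with probability at least $1-\delta$. For small enough $\gamma$ and $\delta$, classical protocols require $c=\Omega(n)$.
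\item Every integer-valued sensitivity-one function has a quantum protocol with abort probability at most $a$, expected error $O(a^{-6})$ otherwise, and average sensitivity at most $a$ against malicious parties. For small enough $a$, such classical protocols for Hamming distance require error $\Omega(\sqrt n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:dp} to the clipped geometric mechanism~\cite{GRS}, whose expected error is at most $1/\eps$. For (2), take $K=\lceil8/a^2\rceil$ and $\eps=K^{-3}$. For (1), take $K=\lceil2/\delta\rceil$ and $\eps=2/(\delta\gamma\sqrt n)$. In (1), Alice also first announces a uniform string, which both parties add to their inputs modulo two. Both marginals become uniform, so the abort bound holds on every input. Privacy is unaffected, because every shift preserves the prior.

For the lower bounds we use Sherstov's rectangle theorem~\cite{Sherstov} (see also~\cite{CR}). There is $\beta\in(0,1)$ such that, for large $n$ and $x,y$ drawn independently and uniformly from any two sets of size at least $2^{(1-\beta)n}$,
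\[
\Pr\bigl[|\HD(x,y)-n/2|>\beta\sqrt n\bigr]\ge\beta .
\]
Suppose $c\le\beta n/2$, $\gamma\le\beta/4$, and $\delta\le\beta^2/50$. For large $n$, the distributions in Lemma~\ref{lem:classical} are mixtures of uniform distributions on such sets. So the displayed event has probability at least $\beta/4$ given any good transcript.

By the central limit theorem, $|\HD(x,y)-n/2|\le\beta\sqrt n/4$ with probability at least $\beta/3$. Hence, with probability at least $\beta/3-7\delta$, the transcript is good and its output is within $\beta\sqrt n/2$ of $n/2$. The failure probability is then at least $(\beta/4)(\beta/3-7\delta)>\delta$, a contradiction.

For (2), the information about a uniform bit is at most the total variation distance between the two conditional distributions. Thus $I(X;\pi)\le\sum_iI(X_i;\pi|X_{-i})\le an$, and likewise for $Y$. For small $a$, Lemma~\ref{lem:holevo} and Markov's inequality reduce the claim to the bound just proved.
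\end{proof}

\subsection{A log-rank theorem for privacy}

\begin{corollary}\label{cor:rank}
Let $f:\mathcal X\times\mathcal Y\to\{0,1\}$ have real rank $r\ge2$. For every product prior, there is a $(c,c,\delta)$-RR-private protocol with $c=O(\delta^{-2}\log r)$ that aborts with probability at most $\delta$ and otherwise outputs $f(x,y)$.
\end{corollary}
\begin{proof}
Take $\ket{\phi_{xy}}=\ket{f(x,y)}\ket{f(x,y)}$. Bob's superposition views are supported on the span of the vectors $\sum_{y:f(x,y)=z}\sqrt{\nu(y)}\ket y\ket z$, over all $x$ and $z$. This span has dimension at most $2r+1$, so the views are $(\log(2r+1),0)$-private. The same holds for Alice. Apply Theorem~\ref{thm:main}.
\end{proof}

Suppose classical protocols achieved this with $\delta=1/8$, even with $c=\operatorname{polylog}r$. By Lemma~\ref{lem:classical}, some good transcript would not abort. Its rectangle would be monochromatic, with density $2^{-\operatorname{polylog}r}$. Nisan and Wigderson~\cite{NW} showed that the existence of such rectangles for all $f$ implies the log-rank conjecture.

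\subsection{Equality with vanishing leakage}

\begin{corollary}\label{cor:eq}
Let $f$ be Boolean with $\Pr_{\mu\times\nu}[f=1]=p$, and let $K\ge2$. There is a protocol that aborts with probability at most $16K^4p$ under every distribution with marginals $\mu,\nu$, and otherwise outputs $f(x,y)$. Against any cheater, the joint state of the honest input, the cheater's view, and the honest output is $K^{-1/2}$-close to one in which the input follows its prior independently of the view, and the output is $0$. Here an abort counts as output $0$.
\end{corollary}
\begin{proof}
Use the embedding of Corollary~\ref{cor:rank}, with $P_k=\proj\mu\otimes\proj0^{\otimes k}$ and the analogous $Q_k$. The overlap of $\Psi_k$ with $\ket\mu(\ket\nu\ket0\ket0)^{\otimes k}$ is at least $1-kp$, so the tests have error $2p$. By Theorem~\ref{thm:enforce}(3), $\Xi$ is $K^{-1/2}$-close to a state in which the real slot is in its coherent prior state and all of its shares are $\ket0$. An abort by the cheater only resets the output to $0$.
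\end{proof}

For equality of uniform $n$-bit strings, $p=2^{-n}$, and the abort bound covers the case $x=y$. By the triangle inequality, $T$ sequential impersonation attempts against the same password have total error at most $TK^{-1/2}$. Thus a password of $O(\log(T/\delta))$ bits withstands $T$ attempts with error $\delta$, using $\operatorname{poly}(T/\delta)$ rounds per session. The identification schemes of~\cite{DFSS} also handle low-entropy passwords, but assume bounded quantum storage.

Classically, vanishing leakage is impossible. Write $\Pr[\pi|x,y]=\Pr[\pi]g_\pi(x)h_\pi(y)$, where $g_\pi(x)=\Pr[\pi|x]/\Pr[\pi]$ and $h_\pi$ is defined similarly. In a $(0,0,\delta)$-RR-private protocol, $(1-g)_+$ and $(1-h)_+$ each have mean at most $2\delta$ when $\pi$ is drawn independently of the input. Since $(1-gh)_+\le(1-g)_++(1-h)_+$, the transcripts on equal inputs and on independent inputs are $4\delta$-close.

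\subsection{A worst-case complement}

Alabi and Khabiboulline ask whether quantum communication can improve accuracy under their worst-case notion of RR quantum differential privacy (RR-QDP). Its pure form requires $\rho_x\preceq e^\eps\rho_{x'}$ for all adjacent inputs and all malicious strategies. For a suitably chosen function, the improvement is as large as possible. The proof does not use traps. It encodes a communication problem by an error-correcting code, following~\cite{MMPRTV}.

\begin{theorem}\label{thm:worst}
There are sensitivity-one functions on pairs of $n$-bit strings such that, for every small enough fixed $\eps>0$ and all large $n$, pure $\eps$-RR-QDP allows expected error $O(1/\eps)$, whereas classical pure $\eps$-DP requires error $\Omega(n)$.
\end{theorem}
\begin{proof}
Take a binary code of length $n$ with $\Omega(n)$ message bits and distance greater than $8\Delta$, for an integer $\Delta=\Omega(n)$. Let $d(x)$ be the distance from $x$ to the code, and let $u(x)$ be the message of a nearest codeword. The function
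\[
f(x,y)=\mathrm{DISJ}(u(x),u(y))\,\bigl(\Delta-d(x)-d(y)\bigr)_+
\]
has sensitivity one.

Classically, error below $\Delta/6$ on codewords solves disjointness with error $1/3$. This requires the transcript to carry $\Omega(n)$ information under some input distribution~\cite{BJKS}. Group privacy bounds that information by $2\eps n\log e$, which is a contradiction for small $\eps$.

Quantumly, disjointness has a protocol with error $1/n$ that exchanges $q=o(n)$ qubits and ends by announcing the answer~\cite{BCW}. Put $\alpha=\eps/2$. Each party first releases its distance $d$ with $\alpha$-DP geometric noise. It then follows the disjointness protocol with probability $w(d)$, and otherwise sends maximally mixed messages. Here $w(d)=1/(1+e^{\alpha(d-2\Delta)})$ for $d\le3\Delta$, and $w(d)=0$ for larger $d$. Both parties substitute the announced values into the formula for $f$ and clip to $[0,\Delta]$. The expected error is at most $2/\alpha+\Delta(1/n+2e^{-\alpha\Delta})=O(1/\eps)$.

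Fix a cheater and the released distance. The view is $w\rho_u+(1-w)\rho_\bot$, where $\rho_\bot$ is the view against maximally mixed messages. Adjacent inputs with $d\le3\Delta$ share $u$, and both weights change by a factor of at most $e^\alpha$. For the boundary case, note that applying secret random Pauli operators to the honest messages produces $\rho_\bot$. These operators are all trivial with probability at least $4^{-q}$, so $\rho_u\preceq4^q\rho_\bot$. At $d=3\Delta$ we have $4^qw\to0$, so the view lies between $e^{-\alpha}\rho_\bot$ and $e^\alpha\rho_\bot$. The released distance contributes the other factor $e^\alpha$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The role of the prior}

The traps work because the cheater cannot recognize the real input. A little side information is tolerable. If the cheater's initial states satisfy $\omega_x\preceq2^b\omega$ for a fixed state $\omega$, linearity turns $(c,\delta)$-privacy into $(c+b,2^b\delta)$-privacy. However, a Bob who already knows most of $x$ can identify the real slot and read the rest. Correctness holds for correlated inputs, but the compiler does not promise privacy for them. In particular, Corollary~\ref{cor:hd} does not give worst-case RR-QDP for Hamming distance.

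\subsection{The role of the error}

A Bob who measures Alice's first message obtains $x$ with probability $1/K$. The inverse-polynomial error is therefore inherent to Algorithm~\ref{alg:grid}. The factor $K^2$ also makes Theorem~\ref{thm:main} uninformative when the superposition attack already reveals a large fraction of the input. Theorem~\ref{thm:amort} removes both losses for many instances. We do not know whether they can be removed for a single instance. We make no claim of simulation-based security, or of security against a man in the middle.

\section{Conclusion}

For independent inputs with known distributions, message preservation can be enforced by tests and need not be assumed. The leakage of a task against malicious parties is then governed by the best final state for that task: up to a constant factor for one instance, and exactly for many. Whether a comparable theorem holds for arbitrary side information remains open.

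\end{document}
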